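# On the exact error exponent for quantum antidistinguishability: one noncommuting pair, and an open set of noncommuting ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In antidistinguishability, one receives many copies of one of $r$ known states and must name a state that was not prepared. Mishra, Nussbaum, and Wilde showed that the optimal classical error exponent is the multivariate Chernoff divergence, and they left the quantum exponent open.

We find the exponent in closed form for every ensemble in which all pairs of states commute except possibly one. The formula contains both their theorem and the finite-dimensional quantum Chernoff bound. It involves a Schatten norm whose index varies with the Chernoff weights. The formula extends to two commuting families of quantum states that are sufficiently separated from each other. We then give an exact single-copy formula, in terms of analytic discs, on an open set of ensembles of invertible states defined by explicit inequalities. For every $r\ge3$, in a suitable dimension, this set contains ensembles in which no two states commute and no state is redundant. We do not determine the exponent of an arbitrary quantum ensemble.

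## I. Introduction

Suppose that $n$ systems are all prepared in the same state, chosen from $\rho_1,\dots,\rho_r$. An observer measures them and announces an index $i$, and errs if the state was $\rho_i$. This task is called antidistinguishability, or state exclusion. For probability densities $p_1,\dots,p_r$, the main theorem of Mishra, Nussbaum, and Wilde [1] says that the least error probability decays with exponent
$$
-\ln\inf_{\mathbf s}\int p_1^{s_1}\cdots p_r^{s_r}\,d\mu, \tag{1}
$$
where $\mathbf s$ ranges over probability vectors. For two quantum states the exponent is $-\ln\min_s\operatorname{Tr}[\rho_1^s\rho_2^{1-s}]$ [4, 5].

A small example shows what a common generalization has to capture. Take two pure states with overlap $v$, together with the maximally mixed state in dimension $d$. Guessing between the pure states fails with probability of order $v^{2n}$. Alternatively, the observer can discriminate them unambiguously and exclude the mixed state whenever the result is inconclusive. This fails with probability of order $v^nd^{-n}$. The overlap thus enters quadratically in one strategy and linearly in the other. For mixed states, the two powers merge into a Schatten index between $1$ and $2$.

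### A. Contributions

- Let $\rho_1,\rho_2$ be arbitrary, and let each of $\rho_3,\dots,\rho_r$ commute with all the states. We prove that the optimal exponent exists as a limit and equals
$$
-\ln\min_{\mathbf s}\big\|\rho_3^{s_3/p}\cdots\rho_r^{s_r/p}\,\rho_1^{s_1/p}\rho_2^{s_2/p}\big\|_p^p,\qquad p=1+s_1+s_2
$$
(Theorem 6(a)). Supports are unrestricted. A classical component on any measurable space is allowed, so (1) is a special case.

- The corresponding formula is an upper bound when $\rho_1$ and $\rho_2$ are replaced by two commuting families. For quantum states it is exact under a separation condition. The condition holds, for instance, if supports of states from different families intersect trivially (Theorem 6(b)).

- For invertible quantum states we give a single-copy upper bound in terms of analytic discs. We prove that it is exact under explicit inequalities that involve no commutativity (Theorem 9). These inequalities define a nonempty open set of ensembles (Corollary 10).

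### B. Literature review

For quantum states, [1] bounds the exponent from below by the largest pairwise Chernoff divergence, from above by a semidefinite program, and on both sides by minimal and maximal multivariate divergences. Ji, Mishra, Mosonyi, and Wilde [2, Theorem 15] improved the semidefinite bound to the log-Euclidean Chernoff divergence; see also [3]. For invertible states this is
$$
C^\flat=-\ln\min_{\mathbf s}\operatorname{Tr}\exp\Big(\sum_i s_i\ln\rho_i\Big).
$$
Ensembles of pure states are treated in [2, Appendix G] and [6]. Park and Lee [7] extend (1) to general classical decision problems and note that no general single-letter quantum formula is known. The published exact results that we know of concern commuting states, two states, or pure states.

Several of our tools come from earlier work.

- The Schatten functionals are those of the $\alpha$-$z$ Rényi divergences [8].
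- Overlaps of eigenbases are used as by Nussbaum and Szkoła [5]. Treating large and small eigenvalues separately is in the spirit of Li [9].
- The linear cost of an overlap is familiar from unambiguous discrimination [10].
- The optimality proof of Theorem 6 adapts the tilting argument of [1] to singular values.
- Theorem 9 rests on the description of polynomial hulls by discs [11, 12]. Its decomposition along the boundary of a disc is borrowed from complex interpolation [13]. Triangular factorizations of tensor powers were used by Keyl [14].

### C. Paper organization

Section II fixes notation. Section III constructs the measurements. Section IV proves the closed formula, and Section V the disc formula. Two routine arguments are placed in the appendices.

## II. Mathematical background

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\{A>\theta\}$ for a spectral projection. Powers and logarithms are taken on the support, so $A^0$ is the support projection. The probability simplex in $\mathbb R^r$ is $\mathbb S_r$, and its relative interior is $\mathbb S_r^\circ$.

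### A. States and error exponents

A *state* is a bounded measurable map $\rho$ from a probability space $(\Omega,\mu)$ to the positive semidefinite $d\times d$ matrices, with $\int\operatorname{Tr}\rho\,d\mu=1$. When $\Omega$ is a point we speak of *quantum states*. When $d=1$ we obtain probability densities. Boundedness is no restriction for a finite ensemble, since we may pass to the measure $r^{-1}\sum_i\operatorname{Tr}[\rho_i]\,d\mu$ and rescale.

For possibly unnormalized $A_1,\dots,A_r\ge0$, put
$$
\operatorname{Err}(A_1,\dots,A_r)=\inf\int\sum_i\operatorname{Tr}[M_iA_i]\,d\mu ,
$$
where the infimum is over measurable $M_i\ge0$ with $\sum_iM_i=I$. This quantity is nondecreasing in each $A_i$. With tensor powers defined on $(\Omega^n,\mu^{\otimes n})$, let $\operatorname{Err}_n=\operatorname{Err}(\rho_1^{\otimes n},\dots,\rho_r^{\otimes n})$ and
$$
\mathrm E=\liminf_{n\to\infty}-\tfrac1n\ln\operatorname{Err}_n,\qquad \overline{\mathrm E}=\limsup_{n\to\infty}-\tfrac1n\ln\operatorname{Err}_n .
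$$
Positive priors change the error by a bounded factor, so $\mathrm E$ is the exponent studied in [1].

### B. Divergences

**Definition 1.** A *splitting* of $\rho_1,\dots,\rho_r$ is a partition $[r]=L\cup R\cup C$, with $L$ and $R$ nonempty, such that $\rho_i(\omega)$ and $\rho_j(\omega)$ commute for all $\omega$ unless one index lies in $L$ and the other in $R$. For $\mathbf s\in\mathbb S_r$, put
$$
p=1+\sum_{i\in L\cup R}s_i,\qquad T_{\mathbf s}=\prod_{i\in L\cup C}\rho_i^{s_i/p}\prod_{j\in R}\rho_j^{s_j/p},\qquad H_{\mathbf s}=\int\|T_{\mathbf s}\|_p^p\,d\mu .
$$
The *Schatten–Chernoff divergence* is $\xi_{L,R}=-\ln\min_{\mathbf s\in\mathbb S_r}H_{\mathbf s}$.

By bounded convergence, $H_{\mathbf s}$ is continuous on $\mathbb S_r$. Its minimum is therefore its infimum over $\mathbb S_r^\circ$. For $d=1$ we recover (1), and for $r=2$ we recover the quantum Chernoff divergence.

We also need a measure of separation. For quantum states $\alpha,\beta$ and numbers $\lambda>0$, $\kappa\ge0$, let
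$$
\Xi(\alpha,\beta;\lambda,\kappa)=\sup_{\mathbf s\in\mathbb S_3^\circ,\ q\ge1}\Big\{-\ln\big(\lambda^{s_3}\|\alpha^{s_1/q}\beta^{s_2/q}\|_q^q\big)-q\kappa\Big\},
$$
and put $\xi^\flat(\alpha,\beta)=\Xi(\alpha,\beta;1,0)$. The function $\Xi$ is jointly lower semicontinuous and is nonincreasing in $\lambda$. If the supports of $\alpha$ and $\beta$ intersect trivially, then $\xi^\flat(\alpha,\beta)=\infty$, because the Schatten term is at most $d\|\alpha^0\beta^0\|^q$.

We use the following known facts about positive definite $A,B$. The function $q\mapsto\|A^{1/q}B^{1/q}\|_q^q$ is nonincreasing [15]. It is strictly decreasing unless $AB=BA$ [16, Theorem 2.1]. By the Lie–Trotter formula it tends to $\operatorname{Tr}\exp(\ln A+\ln B)$. Hence, for invertible states, $\xi^\flat$ is the binary log-Euclidean Chernoff divergence.

### C. Block decompositions

Let $\mathfrak A_n$ be the algebra of permutation-invariant operators on $(\mathbb C^d)^{\otimes n}$. Its dimension is at most $(n+1)^{d^2}$. Every unital $*$-subalgebra of $\mathfrak A_n$ is a direct sum of *blocks* $\mathbb C^{D\times D}\otimes I_m$, and $\sum D^2\le(n+1)^{d^2}$.

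Given a rate $\gamma$, call $\varepsilon=e^{-n\gamma}/m$ the *budget* of a block. Suppose that the subalgebra contains every $\rho_i^{\otimes n}$, and write $A_i$ for its $D\times D$ component in a block. Then $\operatorname{Err}_n\le\sum m\operatorname{Err}(A_1,\dots,A_r)$. So $\mathrm E\ge\gamma$ as soon as, for some constant $K$ and all large $n$, every block satisfies
$$
\operatorname{Err}(A_1,\dots,A_r)\le KD^5\varepsilon . \tag{2}
$$

**Lemma 2.** Let $\gamma<\Xi(\alpha,\beta;\lambda,\kappa)$. There is $c<1$ with the following property. For every $n$, if $A,B$ are the components of $\alpha^{\otimes n},\beta^{\otimes n}$ in a block with budget $\varepsilon\le\lambda^n$, then
$$
\|\{A>\varepsilon\}\{B>\varepsilon\}\|\le c^ne^{-n\kappa}.
$$

**Proof.** Choose $\mathbf s$, $q$, and $c<1$ with $\lambda^{s_3}\|\alpha^{s_1/q}\beta^{s_2/q}\|_q^q\le e^{-\gamma}(ce^{-\kappa})^q$. Call the two projections $P,Q$. We have $\varepsilon^{s_1+s_2}\|PQ\|^q\le\|A^{s_1/q}B^{s_2/q}\|_q^q$ and $\varepsilon^{s_3}\le\lambda^{ns_3}$. Therefore
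$$
e^{-n\gamma}\|PQ\|^q=m\varepsilon\|PQ\|^q\le\lambda^{ns_3}\|\alpha^{s_1/q}\beta^{s_2/q}\|_q^{qn}\le e^{-n\gamma}(ce^{-\kappa})^{qn}.\qquad\blacksquare
$$

## III. One-shot bounds on the error probability

In this section $A_1,\dots,A_r\ge0$ act on $\mathbb C^D$, and $[r]=L\cup R\cup C$ is a partition with $L,R$ nonempty. The first lemma builds a measurement by sharing the overlap of two subspaces among the outcomes. Outcomes in $L\cup R$ pay quadratically for their shares, and outcomes in $C$ pay linearly.

**Lemma 3.** Let $\theta>0$ and let $P,Q$ be projections. Suppose that $P$ commutes with $A_i$ and $A_i(I-P)\le\theta I$ for $i\in L$, and that the same holds with $Q$ for $i\in R$. Suppose also that
$$
PQ=\sum_{i\in L\cup R}X_i+\sum_{k\in C}PN_kQ ,
$$
where $X_i=PX_iQ$, $N_k\ge0$, and $\|X_i\|,\|N_k\|\le1/(2r)$. Then
$$
\operatorname{Err}(A_1,\dots,A_r)\le D\theta+2r\sum_{i\in L}\|A_i^{1/2}X_i\|_2^2+2r\sum_{j\in R}\|X_jA_j^{1/2}\|_2^2+\sum_{k\in C}\operatorname{Tr}[A_kN_k].
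$$

**Proof.** Put $M_k=N_k$ for $k\in C$, and $S=I-\sum_kN_k$. Then $I/2\le S\le I$. Define $J:\mathbb C^D\to\operatorname{ran}P\oplus\operatorname{ran}Q$ by $Jw=(Pw,Qw)$. Since $\|PQ\|\le1/2$, we have $JJ^\dagger\ge I/2$. Thus $\Gamma=JSJ^\dagger$ is invertible. Its diagonal blocks are at least $I/2$, and its upper right block is $\sum_{i\in L\cup R}X_i$.

For $i\in L$ and $j\in R$, consider the positive semidefinite operators
$$
\Gamma_i=\begin{pmatrix}2rX_iX_i^\dagger&X_i\\X_i^\dagger&I/(2r)\end{pmatrix},\qquad
\Gamma_j=\begin{pmatrix}I/(2r)&X_j\\X_j^\dagger&2rX_j^\dagger X_j\end{pmatrix}.
$$
All their diagonal blocks have norm at most $1/(2r)$. Hence $\Gamma-\sum_{i\in L\cup R}\Gamma_i=Y\oplus Y'$ with $Y,Y'\ge0$. Add $Y\oplus0$ to one $\Gamma_j$ with $j\in R$, and add $0\oplus Y'$ to one $\Gamma_i$ with $i\in L$. The $\Gamma_i$ now sum to $\Gamma$.

For $i\in L\cup R$, set $M_i=SJ^\dagger\Gamma^{-1}\Gamma_i\Gamma^{-1}JS$. Then $JM_iJ^\dagger=\Gamma_i$. The operator $S^{1/2}J^\dagger\Gamma^{-1}JS^{1/2}$ is a projection, so the remainder $S-SJ^\dagger\Gamma^{-1}JS$ is positive semidefinite. It is also annihilated by $J$. Adding it to one $M_i$ with $i\in L$ gives a measurement such that
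$$
PM_iP=2rX_iX_i^\dagger\quad(i\in L),\qquad QM_jQ=2rX_j^\dagger X_j\quad(j\in R).
$$
These identities give the two quadratic sums. The parts $A_i(I-P)$ and $A_j(I-Q)$ contribute at most $\theta\operatorname{Tr}S\le D\theta$ in total. $\blacksquare$

The next lemma supplies the positive operators $N_k$.

**Lemma 4.** Let $W>0$ and let $P,Q$ be projections. Let $P',Q'$ project onto $W^{-1/2}\operatorname{ran}P$ and $W^{-1/2}\operatorname{ran}Q$, and suppose that $\|P'Q'\|\le1/2$. Then for every matrix $G$ there is $N\ge0$ with
$$
PNQ=PGQ,\qquad\operatorname{Tr}[WN]\le4\|W^{1/2}GW^{1/2}\|_1 .
$$

**Proof.** Take a singular value decomposition $P'W^{1/2}GW^{1/2}Q'=\sum_l t_l|u_l\rangle\langle u_l'|$, with unit vectors $u_l\in\operatorname{ran}P'$ and $u_l'\in\operatorname{ran}Q'$. The map $Jw=(P'w,Q'w)$ satisfies $JJ^\dagger\ge I/2$. So there are vectors $w_l$ with $Jw_l=(u_l,u_l')$ and $\|w_l\|^2\le4$. Put
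$$
N=\sum_lt_lW^{-1/2}|w_l\rangle\langle w_l|W^{-1/2}.
$$
The trace bound is immediate. The identity follows from $PW^{-1/2}=PW^{-1/2}P'$ and $W^{-1/2}Q=Q'W^{-1/2}Q$. $\blacksquare$

**Lemma 5.** Let $(e_x)$ and $(f_y)$ be orthonormal bases. Suppose that $A_ie_x=a_i(x)e_x$ for $i\in L$, that $A_jf_y=a_j(y)f_y$ for $j\in R$, and that $A_k=a_kI$ for $k\in C$. Put $v_{xy}=|\langle e_x|f_y\rangle|$ and
$$
w_i(x,y)=\begin{cases}a_i(x)\,v_{xy}^2,&i\in L,\\a_i(y)\,v_{xy}^2,&i\in R,\\a_i\,v_{xy},&i\in C.\end{cases}
$$
Let $\varepsilon>0$ satisfy $\min_iw_i(x,y)\le\varepsilon$ for all $x,y$. Assume one of the following:

(a) $|L|=|R|=1$;

(b) $v_{xy}\le1/(8rD^2)$ whenever $\max_{i\in L}a_i(x)>\varepsilon$ and $\max_{j\in R}a_j(y)>\varepsilon$.

Then $\operatorname{Err}(A_1,\dots,A_r)\le65r^2D^5\varepsilon$.

**Proof.** Let $\theta=(8rD^2)^2\varepsilon$. If $a_k\le\theta$ for some $k\in C$, always announcing $k$ costs at most $D\theta$. So assume that $a_k>\theta$ for all $k\in C$.

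Call $x$ heavy if $\max_{i\in L}a_i(x)>\theta$, and call $y$ heavy if $\max_{j\in R}a_j(y)>\theta$. Let $P$ and $Q$ project onto the spans of the heavy $e_x$ and the heavy $f_y$. Every heavy pair has $v_{xy}\le1/(8rD^2)$. In case (b) this is assumed. In case (a) it follows from $\theta v_{xy}^2\le\min_iw_i(x,y)\le\varepsilon$.

Assign each heavy pair to an index $i$ with $w_i(x,y)\le\varepsilon$. Let $X_i$ be the sum of $|e_x\rangle\langle e_x|f_y\rangle\langle f_y|$ over the $n_i$ pairs assigned to $i$. Then $PQ=\sum_iX_i$ and $\sum_i\|X_i\|_1\le1/(8r)$. According as $i$ lies in $L$, $R$, or $C$, the quantity $\|A_i^{1/2}X_i\|_2^2$, $\|X_iA_i^{1/2}\|_2^2$, or $a_i\|X_i\|_1$ is at most $n_i\varepsilon$.

For $k\in C$, Lemma 4 with $W=I$ gives $N_k\ge0$ with $PN_kQ=X_k$ and $\operatorname{Tr}N_k\le4\|X_k\|_1\le1/(2r)$. Lemma 3 now bounds the error by $D\theta+2rD^2\varepsilon\le65r^2D^5\varepsilon$. $\blacksquare$

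## IV. Schatten–Chernoff divergence as the optimal error exponent

**Theorem 6.** Let $(L,R,C)$ be a splitting of the states $\rho_1,\dots,\rho_r$. Then $\overline{\mathrm E}\le\xi_{L,R}$. Moreover,
$$
\lim_{n\to\infty}-\frac1n\ln\operatorname{Err}_n=\xi_{L,R}
$$
in each of the following cases:

(a) $|L|=|R|=1$;

(b) the $\rho_i$ are quantum states, and $\xi_{L,R}\le\xi^\flat(\rho_i,\rho_j)$ for all $i\in L$ and $j\in R$.

**Proof.** *Achievability.* Fix $0<\gamma<\xi_{L,R}$ and $\mathbf s\in\mathbb S_r^\circ$ with $H_{\mathbf s}<e^{-\gamma}$. Since $\mathrm E\ge0$, it suffices to prove $\mathrm E\ge\gamma$.

First let $\Omega$ be a point. Decompose the unital algebra generated by the $\rho_i^{\otimes n}$ into blocks. For $k\in C$ the operator $\rho_k^{\otimes n}$ is central, so it is scalar in each block. Choose joint eigenbases for $L$ and for $R$ in a block, and let $T$ be the component of $T_{\mathbf s}^{\otimes n}$. In the notation of Lemma 5, the power of $v_{xy}$ in $\prod_iw_i^{s_i}$ is exactly $p$. Hence
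$$
\min_iw_i(x,y)\le\prod_iw_i(x,y)^{s_i}=|\langle e_x|T|f_y\rangle|^p\le\|T\|_p^p\le H_{\mathbf s}^n/m\le\varepsilon .
$$

In case (a), Lemma 5(a) gives (2). This argument does not use the normalization of the states. In case (b), apply Lemma 2 with $\lambda=1$ and $\kappa=0$ to each pair $\rho_i,\rho_j$ with $i\in L$, $j\in R$. The overlaps in Lemma 5(b) are then exponentially small, while $D$ is polynomial in $n$. So (2) holds for large $n$.

Now let $\Omega$ be arbitrary in case (a). The tuples $(\rho_i(\omega))_i$ form a bounded set, which contains a finite $\delta$-net. Round each tuple measurably to the net and add $\delta I$ to every entry. This gives simple functions $\rho_i'$ with the same splitting and with $\rho_i\le\rho_i'\le\rho_i+2\delta I$. Because $\mathbf s$ is interior, $H_{\mathbf s}(\rho')<e^{-\gamma}$ for small $\delta$.

Let $\Omega_l$ be the finitely many cells on which the $\rho'_i$ are constant. The matrices $\bigoplus_l\mu(\Omega_l)\rho_i'|_{\Omega_l}$ have the same splitting, the same $H_{\mathbf s}$, and the same errors as the $\rho_i'$. The case already proved and the monotonicity of $\operatorname{Err}$ give $\mathrm E\ge\gamma$.

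*Optimality.* We construct projections $P,Q$ such that $PQ$ has many singular values above a certain level. Since $PQ=\sum_iPM_iQ$ for every measurement, each of these singular values forces a contribution to the error.

**Step 1: truncation.** Replace $\rho_i$ by $\rho_i\{\rho_i>\eta\}$, where $\eta>0$. This preserves the splitting and does not increase $\operatorname{Err}_n$. It multiplies $T_{\mathbf s}$ on both sides by projections, so the new $H_{\mathbf s}$ increases to the old one as $\eta\downarrow0$. By Dini's theorem the minima converge.

We may therefore drop normalization and assume that all $\ln\rho_i$ are bounded. We may also assume that $\min_{\mathbf s}H_{\mathbf s}>0$.

**Step 2: the minimizer.** Let $\mathbf s$ be a minimizer, and write $H=H_{\mathbf s}$ and $T=T_{\mathbf s}$. Define the states $\sigma=|T^\dagger|^p/H$ and $\tau=|T|^p/H$. Put
$$
x_i=\int\operatorname{Tr}[\sigma\ln\rho_i]\,d\mu\quad(i\in L\cup C),\qquad
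x_j=\int\operatorname{Tr}[\tau\ln\rho_j]\,d\mu\quad(j\in R\cup C).
$$
The two definitions agree for $k\in C$, because $\rho_k$ commutes with $T$. Put also
$$
t=\int\operatorname{Tr}[\tau\ln|T|]\,d\mu,\qquad u=t-\frac1p\sum_is_ix_i .
$$
Appendix A shows that
$$
\partial_{s_i}\ln H_{\mathbf s}=\begin{cases}x_i+u,&i\in L\cup R,\\x_i,&i\in C.\end{cases} \tag{3}
$$
At a minimizer on the simplex, each partial derivative is at least their $\mathbf s$-weighted average. That average is $p(t-u)+(p-1)u=pt-u$. Consequently,
$$
x_i+2u\ge pt\quad(i\in L\cup R),\qquad x_k+u\ge pt\quad(k\in C). \tag{4}
$$

**Step 3: many singular values.** Fix $\delta>0$. Let $P_i$ be the spectral projection of $\rho_i^{\otimes n}$ for the interval $[e^{n(x_i-\delta)},e^{n(x_i+\delta)}]$. Set
$$
P=\prod_{i\in L\cup C}P_i,\qquad Q=\prod_{j\in R\cup C}P_j,\qquad T_n=T^{\otimes n}.
$$
Integrals below are with respect to $\mu^{\otimes n}$. The support of $\sigma$ lies in that of $\rho_i$ for $i\in L\cup C$, and likewise for $\tau$ and $R\cup C$. By the law of large numbers,
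$$
\int\operatorname{Tr}[\sigma^{\otimes n}(I-P)]\to0,\qquad\int\operatorname{Tr}[\tau^{\otimes n}(I-Q)]\to0 .
$$
Apply Hölder's inequality, with exponents $2$ and $2p/(2-p)$, to the product $(I-P)|T_n^\dagger|^{p/2}\cdot|T_n^\dagger|^{1-p/2}$. It gives
$$
\int\|(I-P)T_n\|_p^p\le H^n\Big(\int\operatorname{Tr}[\sigma^{\otimes n}(I-P)]\Big)^{p/2}.
$$
The analogous estimate holds for $T_n(I-Q)$.

Write $\mathrm{sv}_l$ for the $l$th largest singular value. Mirsky's inequality [17] is the first step in
$$
\int\sum_l|\mathrm{sv}_l(T_n)-\mathrm{sv}_l(PT_nQ)|^p\le\int\|T_n-PT_nQ\|_p^p=o(H^n). \tag{5}
$$
Give the pairs $(\omega^n,l)$ the probability density $\mathrm{sv}_l(T_n)^p/H^n$. Call a pair *good* if
$$
|\ln\mathrm{sv}_l(T_n)-nt|\le n\delta\qquad\text{and}\qquad\mathrm{sv}_l(PT_nQ)\ge\tfrac12\mathrm{sv}_l(T_n).
$$
Under this law, $\ln\mathrm{sv}_l(T_n)$ is distributed as a sum of $n$ independent, identically distributed, integrable variables with mean $t$. So the first condition holds with probability tending to one. By (5) and Markov's inequality, so does the second. Since $p\le2$, for large $n$ we obtain
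$$
\int\#\{l:(\omega^n,l)\text{ is good}\}\ge\tfrac12H^ne^{-n(pt+2\delta)}. \tag{6}
$$

The operator $PT_nQ$ is obtained from $PQ$ by multiplying on the left and right by operators whose norms have product at most
$$
\exp\Big(\frac np\sum_is_i(x_i+\delta)\Big)\le e^{n(t-u+\delta)}.
$$
Every good pair therefore satisfies $\mathrm{sv}_l(PQ)\ge h$, where $h=\frac12e^{n(u-2\delta)}$.

**Step 4: the cost of these singular values.** Let $(M_i)$ be any measurement. Let $\mathcal N(X,h)$ count the singular values of $X$ that are at least $h$. Weyl's inequalities give
$$
\mathcal N(PQ,h)\le\sum_i\mathcal N(PM_iQ,h/r).
$$
For $i\in L\cup R$ we have $\|PM_iQ\|_2^2\le\operatorname{Tr}[P_iM_i]$, since $M_i^2\le M_i$. So the $i$th term is at most $(r/h)^2\operatorname{Tr}[P_iM_i]$.

For $k\in C$ we have $P,Q\le P_k$, and hence $\|PM_kQ\|_1\le\operatorname{Tr}[P_kM_k]$. So the $k$th term is at most $(r/h)\operatorname{Tr}[P_kM_k]$.

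Using $P_i\le e^{-n(x_i-\delta)}\rho_i^{\otimes n}$ and (4), we conclude that
$$
\mathcal N(PQ,h)\le4r^2e^{-n(pt-5\delta)}\sum_i\operatorname{Tr}[M_i\rho_i^{\otimes n}].
$$
Integrating and comparing with (6) gives $\operatorname{Err}_n\ge H^ne^{-7n\delta}/(8r^2)$ for large $n$. Letting $\delta\downarrow0$ proves $\overline{\mathrm E}\le-\ln H$. $\blacksquare$

### A. Comparison with earlier bounds

**Example 7.** Let $\rho_1,\rho_2$ be pure states whose vectors have overlap of modulus $v\in(1/d,1)$, and let $\rho_3=I/d$. With $L=\{1\}$ and $R=\{2\}$, we have $H_{\mathbf s}=v^{2-s_3}d^{-s_3}$. Hence
$$
\mathrm E=\ln(d/v).
$$
The pairwise lower bound of [1] is $\max\{\ln d,\ln v^{-2}\}$, which is strictly smaller. The log-Euclidean upper bound of [2] is infinite.

The same ensemble has the splitting $L=\{1,3\}$, $R=\{2\}$, for which $\xi_{L,R}=\ln(d/v^2)>\mathrm E$. So the separation condition in Theorem 6(b) cannot simply be omitted.

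## V. Optimal error exponent on an open set of ensembles

In this section $r\ge3$, and $\rho_1,\dots,\rho_r$ are invertible quantum states. No commutativity is assumed. For a $d\times d$ matrix $X$, put
$$
\varphi_1(X)=\|\rho_1^{1/2}X\|_2^2,\qquad\varphi_2(X)=\|X\rho_2^{1/2}\|_2^2,\qquad\varphi_k(X)=\|\rho_k^{1/2}X\rho_k^{1/2}\|_1\quad(k\ge3).
$$
An *analytic disc* is a map that is continuous on the closed unit disc and holomorphic inside it. Define
$$
\xi_{\rm disc}=-\ln\inf_F\,\max_{|\zeta|=1}\,\min_{i\in[r]}\varphi_i(F(\zeta)),
$$
where $F$ ranges over analytic discs in $\mathbb C^{d\times d}$ with $F(0)=I$. This involves only one copy of the system, although the optimization is infinite-dimensional.

For $i\in\{1,2\}$ and $k\ge3$, we define a rotated state $\rho_i^{(k)}$. Order an eigenbasis $e_1,\dots,e_d$ of $\rho_i$ by decreasing eigenvalue. Apply the Gram–Schmidt process to $\rho_k^{-1/2}e_1,\dots,\rho_k^{-1/2}e_d$, and call the resulting vectors $Ue_1,\dots,Ue_d$. Set $\rho_i^{(k)}=U\rho_iU^\dagger$.

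Here $U^\dagger\rho_k^{-1/2}$ is invertible and upper triangular in the chosen basis. Its tensor powers therefore preserve $\operatorname{ran}\{\rho_i^{\otimes n}>\theta\}$. Thus, for all $n$ and $\theta$,
$$
(\rho_k^{-1/2})^{\otimes n}\operatorname{ran}\{\rho_i^{\otimes n}>\theta\}=\operatorname{ran}\{(\rho_i^{(k)})^{\otimes n}>\theta\}. \tag{7}
$$
The case $n=1$ shows that $\rho_i^{(k)}$ does not depend on the eigenbasis, and that $\rho_i^{(k)}=\rho_i$ if $\rho_i$ and $\rho_k$ commute. Passing to convergent subsequences of eigenbases shows that $\rho_i^{(k)}$ depends continuously on $(\rho_i,\rho_k)$.

**Definition 8.** Let $\lambda_-$ and $\lambda_+$ be the smallest and largest among all eigenvalues of $\rho_3,\dots,\rho_r$, and let $\kappa=\ln(\lambda_+/\lambda_-)$. A real number $\gamma$ is *admissible* if both of the following hold:

1. $\gamma<\Xi(\rho_1^{(k)},\rho_2^{(k)};\lambda_-,0)$ for every $k\ge3$;
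2. either $\gamma>-\ln\lambda_-$ or $\gamma<\Xi(\rho_1,\rho_2;\lambda_+,\kappa)$.

**Theorem 9.** For invertible quantum states, $\overline{\mathrm E}\le\xi_{\rm disc}$. If at least one of the numbers $\xi_{\rm disc}$ and $\mathrm E$ is admissible, then
$$
\lim_{n\to\infty}-\frac1n\ln\operatorname{Err}_n=\xi_{\rm disc}.
$$

**Proof.** *Achievability.* We show that $\mathrm E\ge\gamma$ for every admissible $\gamma<\xi_{\rm disc}$. Since admissible numbers form an open set, this implies $\mathrm E\ge\xi_{\rm disc}$ under either hypothesis.

Choose $F$ with $F(0)=I$ and a measurable partition of the unit circle into sets $B_i$ such that $\varphi_i(F)\le e^{-\gamma}$ on $B_i$. Let $G_i$ be the integral of $F^{\otimes n}$ over $B_i$ against normalized arc length. Then $G_i\in\mathfrak A_n$, and $\sum_iG_i=I$ by the mean value property.

Fix a block of $\mathfrak A_n$, and keep the notation $G_i$ for the components. The triangle inequality and the multiplicativity of Schatten norms give
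$$
\|A_1^{1/2}G_1\|_2^2\le\varepsilon,\qquad\|G_2A_2^{1/2}\|_2^2\le\varepsilon,\qquad\|A_k^{1/2}G_kA_k^{1/2}\|_1\le\varepsilon\quad(k\ge3).
$$

**Case A:** $\lambda_-^n\ge8r\varepsilon$. Put $\theta=4r^2\varepsilon$, $P=\{A_1>\theta\}$, and $Q=\{A_2>\theta\}$. For $i=1,2$, the operator $X_i=PG_iQ$ has norm at most $(\varepsilon/\theta)^{1/2}=1/(2r)$.

By (7), Lemma 2, and the first admissibility condition, Lemma 4 applies with $W=A_k$ for all large $n$, uniformly in the block. It gives $N_k\ge0$ with $PN_kQ=PG_kQ$ and $\operatorname{Tr}[A_kN_k]\le4\varepsilon$. In particular, $\|N_k\|\le4\varepsilon/\lambda_-^n\le1/(2r)$. Lemma 3 bounds the block error by $4r^2D\varepsilon+8r\varepsilon$.

**Case B:** $\lambda_-^n<8r\varepsilon$. If $\gamma>-\ln\lambda_-$, this case does not occur for large $n$, because $\varepsilon\le e^{-n\gamma}$. So we may assume that $\gamma<\Xi(\rho_1,\rho_2;\lambda_+,\kappa)$.

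The block error is at most $\operatorname{Err}(A_1,A_2,\lambda_+^nI)$. We check the hypothesis of Lemma 5 for this triple. If $w_1(x,y)$, $w_2(x,y)$, and $w_3(x,y)$ all exceeded $\varepsilon$, then so would $a_1(x)$, $a_2(y)$, and $\lambda_+^n$. Lemma 2 would give
$$
c^ne^{-n\kappa}\ge v_{xy}>\frac{\varepsilon}{\lambda_+^n}>\frac{e^{-n\kappa}}{8r},
$$
which is false for large $n$. Hence Lemma 5(a) applies.

In both cases (2) holds, and so $\mathrm E\ge\gamma$.

*Optimality.* We use the following result [12, Theorem 5.3]. Let $\mathcal K\subset\mathbb C^N$ be compact, connected, and invariant under multiplication by complex numbers of modulus one. A point lies in the polynomial hull of $\mathcal K$ if and only if it is the center of analytic discs $F_j$ with $\max_{|\zeta|=1}\operatorname{dist}(F_j(\zeta),\mathcal K)\to0$.

Let $\gamma>\xi_{\rm disc}$ and $\mathcal K=\{X:\min_i\varphi_i(X)\le e^{-\gamma}\}$. This is a finite union of norm balls centered at zero, so the result applies. If $I$ were in the hull, continuity of the $\varphi_i$ would give $\xi_{\rm disc}\ge\gamma$. Hence some polynomial $g$ satisfies $|g(I)|>1\ge\max_{\mathcal K}|g|$.

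By Cauchy's estimate, each of the at most $j\deg g+1$ homogeneous parts of $g^j$ is bounded by one on $\mathcal K$. For large $j$, one of them has modulus greater than one at $I$. After rescaling, we have a homogeneous polynomial $f$ of degree $b\ge1$ with
$$
f(I)=1,\qquad c:=\max_{\mathcal K}|f|<1 .
$$
For $n$ divisible by $b$, let $\Phi_n$ be the linear functional on $\mathfrak A_n$ with $\Phi_n(X^{\otimes n})=f(X)^{n/b}$.

Suppose that $\operatorname{Err}_n\le e^{-n\gamma}$. Averaging over permutations gives an optimal measurement with $M_i\in\mathfrak A_n$. By Appendix B,
$$
M_i=\int_{\mathcal K}X^{\otimes n}\,d\nu_i(X) \tag{8}
$$
for complex measures $\nu_i$ of total variation at most $(n+1)^{2d^2}$. Therefore
$$
1=\sum_i\Phi_n(M_i)\le r(n+1)^{2d^2}c^{n/b},
$$
which is false for large $n$. So $\operatorname{Err}_n>e^{-n\gamma}$ for all large multiples of $b$. Since $\operatorname{Err}_n$ is nonincreasing in $n$, we obtain $\overline{\mathrm E}\le\gamma$. $\blacksquare$

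Theorem 6 lets us verify admissibility at particular ensembles, and hence in their neighborhoods.

**Corollary 10.** Let $\mathcal U$ be the set of $r$-tuples of invertible quantum states on $\mathbb C^d$ for which $\mathrm E$ is admissible. Then $\mathcal U$ is open, and $\mathrm E=\overline{\mathrm E}=\xi_{\rm disc}$ on $\mathcal U$. Moreover:

(i) $\mathcal U$ contains $(\alpha,\beta,I/d,\dots,I/d)$ whenever $\alpha,\beta$ are invertible, do not commute, and satisfy
$$
\mathrm E(\alpha,\beta,I/d)>\max\{\mathrm E(\alpha,I/d),\mathrm E(\beta,I/d)\}.
$$

(ii) For every $r\ge3$ and $d=4(r-2)^2$, there is a nonempty open subset of $\mathcal U$ on which no two states commute, deleting any state strictly lowers $\mathrm E$, and $\mathrm E<C^\flat$.

**Proof.** If $\rho_i'\ge e^{-\delta}\rho_i$ for all $i$, then
$$
\mathrm E(\rho_1',\dots,\rho_r')\le\mathrm E(\rho_1,\dots,\rho_r)+\delta. \tag{9}
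$$
So $\mathrm E$ is continuous on invertible tuples. The quantities $\lambda_\pm$ and $\rho_i^{(k)}$ are continuous, and $\Xi$ is lower semicontinuous. Hence $\mathcal U$ is open. The formula on $\mathcal U$ is Theorem 9.

(i) Repeating a state does not change the error, so take $r=3$. By hypothesis, a minimizer in Theorem 6(a) has $s_1,s_2>0$. Raising the Schatten index from $p$ to $q=3$ then strictly decreases $d^{-s_3}\|\alpha^{s_1/q}\beta^{s_2/q}\|_q^q$, by the result of [16] recalled in Section II B. By continuity in $\mathbf s$, it follows that $\mathrm E<\Xi(\alpha,\beta;1/d,0)$. Here $\lambda_\pm=1/d$, $\kappa=0$, and $\rho_i^{(k)}=\rho_i$, so both admissibility conditions hold.

(ii) Put $\ell=r-2$. Let $\psi_1,\psi_2$ be pure states on $\mathbb C^{4\ell}$ whose vectors have overlap $v=1/(2\ell)$. For $k\in[\ell]$, let $\pi_k$ be the diagonal state on $\mathbb C^\ell$ with entries $\pi_k(x)=(2-\delta_{kx})/(2\ell-1)$. Set
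$$
\rho_i=\frac I\ell\otimes\psi_i\quad(i=1,2),\qquad\rho_{k+2}=\pi_k\otimes\frac I{4\ell}.
$$
Then $\lambda_-=1/(4\ell(2\ell-1))$. Theorem 6(a) applies, with
$$
H_{\mathbf s}=v\sum_x\Big(\frac v\ell\Big)^{s_1+s_2}\prod_k\Big(\frac{\pi_k(x)}{4\ell}\Big)^{s_{k+2}}.
$$
Since $\pi_k(x)/(4\ell)\le v/\ell$, the minimum is attained with $s_1=s_2=0$. There $H_{\mathbf s}=\lambda_-\ell^{-1}\sum_x2^{-s_{x+2}}$, which is uniquely minimized by equal weights. Thus
$$
\mathrm E=-\ln\lambda_-+\frac{\ln2}{\ell}.
$$

Every deletion lowers this value.

- If $\rho_1$ or $\rho_2$ is deleted, the remaining states all dominate $\lambda_-$ times a common pure state. Their exponent is at most $-\ln\lambda_-$.
- If $\ell\ge2$ and $\rho_{k+2}$ is deleted, the same minimization with $s_{k+2}=0$ has a strictly larger minimum.
- If $\ell=1$ and $\rho_3$ is deleted, the exponent falls from $\ln8$ to $\ln4$.

Now replace $\rho_i$ by $(1-\eta)\rho_i+\eta I/d$ for $i=1,2$. The states become invertible and keep their splitting, so $\rho_i^{(k)}=\rho_i$. As $\eta\downarrow0$, the exponent converges to the value above, by (9) and the lower semicontinuity of $\xi_{L,R}$. By (9), the exponent of each subfamily rises by at most $-\ln(1-\eta)$. Finally, $\xi^\flat(\rho_1,\rho_2)\to\infty$ by lower semicontinuity.

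For small $\eta$, therefore, every deletion strictly lowers $\mathrm E$, and
$$
-\ln\lambda_-<\mathrm E<\xi^\flat(\rho_1,\rho_2)\le\min\{C^\flat,\ \Xi(\rho_1,\rho_2;\lambda_-,0)\}.
$$
This tuple lies in $\mathcal U$, and the strict inequalities claimed in (ii) persist in a neighborhood of it. Tuples with no commuting pair form a dense open set, which completes the proof. $\blacksquare$

## VI. Conclusion

**Summary.** The classical antidistinguishability theorem and the finite-dimensional quantum Chernoff bound are special cases of one formula, valid whenever at most one pair of states fails to commute. The formula extends to two separated commuting families of quantum states. On an open set of invertible ensembles, the exponent is given exactly by an optimization over analytic discs.

**Future directions.** Our measurements rely on the large eigenvalues being organized around two nearly orthogonal subspaces. We have not treated ensembles with three or more such subspaces, such as noisy versions of three distinct pure states. For arbitrary ensembles we have proved neither a formula nor the existence of the limit. It would also be useful to know how efficiently $\xi_{\rm disc}$ can be computed.

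## Appendix A: Proof of Equation (3)

Treat $a_i=s_i/p$ and $p$ as independent real variables. For fixed $\omega$, the matrix $T$ depends smoothly on $a$. Its rank is constant, since it is obtained from a fixed product of support projections by invertible factors on both sides. So $\operatorname{Tr}|T|^p$ is smooth in $(a,p)$ for $p>0$.

We have $\partial_{a_i}T=(\ln\rho_i)T$ for $i\in L\cup C$ and $\partial_{a_j}T=T\ln\rho_j$ for $j\in R$. The partial derivatives of $\operatorname{Tr}|T|^p$ with respect to $a_i$, $a_j$, and $p$ are therefore
$$
p\operatorname{Tr}[|T^\dagger|^p\ln\rho_i],\qquad p\operatorname{Tr}[|T|^p\ln\rho_j],\qquad\operatorname{Tr}[|T|^p\ln|T|].
$$
After the truncation in Step 1, these are bounded uniformly in $\omega$, locally in $(a,p)$. We may thus differentiate under the integral, also at boundary points of the simplex. This gives $\partial_{a_i}\ln H=px_i$ for all $i$, and $\partial_p\ln H=t$. By the chain rule,
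$$
\partial_{s_i}\ln H=x_i+\frac{\partial p}{\partial s_i}\Big(t-\frac1p\sum_js_jx_j\Big),
$$
which is (3).

## Appendix B: Proof of Equation (8)

With the Hilbert–Schmidt inner product, $\mathfrak A_n$ is the $n$th symmetric power of $\mathbb C^{d\times d}$. The standard integral formula for the symmetric projection [18] gives
$$
Y=\dim(\mathfrak A_n)\int_{\|X\|_2=1}\langle X^{\otimes n},Y\rangle\,X^{\otimes n}\,dX\qquad(Y\in\mathfrak A_n),
$$
where $dX$ is the uniform probability measure. If $\|Y\|_2\le1$, the representing measure has total variation at most $(n+1)^{d^2}$.

Put $V_i=(e^\gamma\rho_i)^{1/2}$. By assumption, $0\le M_i\le I$ and $\operatorname{Tr}[M_i\rho_i^{\otimes n}]\le e^{-n\gamma}$.

For $i=1$, apply the formula to $Y=V_1^{\otimes n}M_1$, which has $\|Y\|_2\le1$. This writes $M_1$ as an integral of $(V_1^{-1}X)^{\otimes n}$, and $\varphi_1(V_1^{-1}X)=e^{-\gamma}$. For $i=2$, use $Y=M_2V_2^{\otimes n}$ in the same way.

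For $k\ge3$, apply the formula to $Y=(V_k^{\otimes n}M_kV_k^{\otimes n})^{1/2}$, which again has $\|Y\|_2\le1$, and square the result. This writes $M_k$ as an integral of $(V_k^{-1}XX'V_k^{-1})^{\otimes n}$ with total variation at most $(n+1)^{2d^2}$. Since $\|XX'\|_1\le1$, the matrices $V_k^{-1}XX'V_k^{-1}$ lie in $\mathcal K$. This proves (8).
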